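# A Sharp Pilot Threshold for Global Consistency in Sheaf-Based Federated Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In sheaf-based federated representation learning, neighboring agents align their unit-norm embeddings of $K$ shared pilots through learned isometries, and global consistency is expected to emerge from these local relations. We determine when the landscape of the gluing penalty guarantees this on every graph, treating the pilot embeddings as free variables. For agents of latent dimension $d\ge2$, all local minimizers are globally consistent on all connected graphs if and only if $K\le d$. With one more pilot, any finite family of representations can be approximated inside a single attracting local minimizer on a suitable graph, whose size we do not bound. At this minimizer every map is identifiable, and the learned sheaf has no nonzero global section. For $d\ge3$ these traps are created by learning the maps, since identity maps are known to produce none. For every $K$, we also prove linear convergence to consistency when the initial penalty is below a level set by the effective resistances of the graph, independently of dimensions and conditioning. Finally, we show that confidence gating can make an exactly consistent state unstable on a ring of twelve agents with $K=d+1$.

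## 1 Introduction

Agents trained on different data or with different architectures learn latent spaces whose coordinates are not comparable. The classical remedy is to make all agents use one latent space. D'Acunto et al. (2026) proposed an alternative, Sheaf-based Federated Representation Learning (SFRL). Each agent keeps its own space, and each edge of the communication graph carries a learned isometry. Their algorithm, Sheaf-FRL, alternates between fitting these maps on shared pilots and moving the encoders to reduce the remaining disagreement.

The promise of this approach is that local compatibility will produce global consistency without anyone imposing it. The available theory gives convergence to first-order stationary points, which leaves open whether those points are consistent. It also leaves out the confidence-gated variant, which performs best in the experiments.

There are good reasons to expect a favorable answer. The embeddings lie on spheres, and consensus on spheres in dimension $d\ge3$ has no spurious local minima on any connected graph. Learning the maps adds freedom, and more pilots determine the maps better. We show that this expectation fails as soon as the number of pilots exceeds the latent dimension.

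**Contributions.** We study the normalized gluing penalty with the pilot embeddings as free variables.

*(i)* We find the exact threshold. If $K\le\min_i d_i$, no graph has a spurious local minimizer. If $K>d\ge2$, some unweighted graph of $d$-dimensional agents has one.

*(ii)* Above the threshold, we prove that traps are universal: on a suitable graph, one attracting minimizer approximates any prescribed finite family of representations. It is also a spurious local minimizer of the full SFRL objective whenever the encoders can place the pilots freely at no cost in local loss.

*(iii)* For all graphs, dimensions and pilot budgets, we give an explicit penalty level below which the iteration converges linearly to consistency.

*(iv)* We give an example in which the confidence gate destroys even local convergence.

## 2 Related Work

**Learnable sheaves and representation alignment.** Hansen and Ghrist (2019; 2021) developed the spectral theory of cellular sheaves and studied diffusions in which the restriction maps evolve. D'Acunto et al. (2026) introduced the objective considered here. In a related dictionary learning problem, Di Nino et al. (2026) report that alternating updates can stall with a few maps off by large rotations or reflections. Generalized Procrustes analysis instead aligns fixed representations to one template (Achara et al., 2026). In our setting the representations and the maps both move.

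**Synchronization and benign landscapes.** With fixed identity maps, consensus on the unit sphere of $\mathbb R^d$, $d\ge3$, has no spurious local minima on any connected graph (Markdahl et al., 2018). McRae and Boumal (2024) proved the sharp extension to Stiefel manifolds. On the circle, twisted states are stable (Wiley et al., 2006), as they are on other multiply connected manifolds (Markdahl, 2021). Traps are therefore unsurprising for $d=2$, and the new case is $d\ge3$. Our construction borrows the twisted cycle from this literature, but uses it at vanishing amplitude to lock one latent coordinate at a time. The easy direction of our threshold is the joint convexity of the squared Bures–Wasserstein distance (Bhatia et al., 2019).

**Nonlinear and directed consensus.** Tron et al. (2013) give local convergence conditions on manifolds of bounded curvature. Our local guarantee includes rank-deficient representations, where the quotient by rotations is singular. Bishop and Doucet (2021) and Cisneros-Velarde and Bullo (2020) study consensus in Wasserstein space, without a unit-norm constraint. Sidorenko and Thunberg (2026) show that directed consensus on spheres can have attractors other than consensus. In our gated example, the consistent state itself is unstable.

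## 3 Framework and Problem Formulation

### 3.1 The learnable sheaf and the gluing penalty

Let $\mathcal G$ be a connected graph with $N\ge2$ agents and edge weights $\lambda_e>0$, and let $D$ be its largest weighted degree. Write $\mathcal M_d$ for the set of $d\times K$ matrices with unit columns. Agent $i$ holds a pilot matrix $A_i=[z_i^1,\dots,z_i^K]\in\mathcal M_{d_i}$.

Each edge $e=(i,j)$ is oriented so that $d_i\ge d_j$. It carries a *Procrustes map* $V_e$, meaning any minimizer in

$$P(A_i,A_j):=\min_{V^\top V=I}\|A_i-VA_j\|_F^2=2K-2\|A_iA_j^\top\|_* ,$$

where $\|\cdot\|_*$ is the nuclear norm. The value $P$ depends only on the Gram matrices $A_i^\top A_i$ and $A_j^\top A_j$.

The maps define the coboundary $(\Delta z)_e=z_i-V_ez_j$ and the sheaf Laplacian $L$, through

$$\mathcal{TV}(z):=z^\top Lz=\sum_e\lambda_e\|(\Delta z)_e\|^2 .$$

The elements of $\ker L$ are the *global sections*. The gluing penalty, minimized over the maps, is

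$$R(A):=\sum_{e=(i,j)}\lambda_eP(A_i,A_j)=\sum_{k=1}^K\mathcal{TV}(z^k).$$

A configuration is *consistent* if $R(A)=0$, that is, if every pilot is a global section. Consistent configurations always exist. A local minimizer with $R>0$ is *spurious*.

After minimizing over the maps, the SFRL objective is

$$J(\theta)=\sum_i\mathcal L_i(\theta_i)+\frac1{2K}R(A(\theta)),$$

where $\mathcal L_i$ is the local loss of agent $i$.

### 3.2 Free pilots and nondegenerate minimizers

When the pilots are held out of the local datasets, as in the experiments of D'Acunto et al., an expressive encoder can move them without changing its local loss. We therefore treat the $A_i$ as free variables. One round of Sheaf-FRL then fits Procrustes maps and sets

$$z_i^k\leftarrow\frac{z_i^k-\eta h_i^k}{\|z_i^k-\eta h_i^k\|},\qquad h_i^k:=\big(I-z_i^kz_i^{k\top}\big)(Lz^k)_i. \tag{1}$$

The penalty is invariant under the gauge transformations $A_i\mapsto O_iA_i$ with $O_i\in\mathrm O(d_i)$. We call a configuration *regular* if every $A_i$ has rank $d_i$ and, on every edge, $A_iA_j^\top$ has rank $d_j$. Near a regular configuration the maps are unique, $R$ is smooth, and the quotient by the gauge group is a manifold. A *nondegenerate minimizer* is a regular critical point whose Hessian is positive definite on this quotient.

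**Problem 1.** For which $K$ and $d$ is every local minimizer of $R$ consistent, on every connected graph of $d$-dimensional agents?

## 4 Landscape and Convergence of Sheaf-FRL

### 4.1 The pilot threshold

**Theorem 1.**

1. **At most $d$ pilots.** Let $K\le\min_id_i$. On every graph, for every configuration $A$ and every $t\in(0,1)$, there is a configuration $A'$ with $\|A_i'-A_i\|_F^2\le2Kt$ for all $i$ and $R(A')\le(1-t)R(A)$. In particular, every local minimizer is consistent.

2. **More than $d$ pilots.** Let $K>d\ge2$, let $X_1,\dots,X_m\in\mathcal M_d$ be arbitrary, and let $\delta>0$. There is a connected graph with unit weights and all $d_i=d$, and a nondegenerate minimizer $A^\star$ of $R$, such that:
   - (a) each $X_\mu$ is within distance $\delta$ of the pilot matrix of some agent;
   - (b) the learned sheaf has $\ker L=\{0\}$, so $A^\star$ is spurious;
   - (c) for each $0<\eta\le1/(2D)$, iteration (1) converges to $A^\star$ up to gauge from every sufficiently close initialization.

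The proof is in App. A. Part 2 proceeds by induction on the dimension. An $r$-dimensional agent is simulated by a strongly coupled cycle of $(r+1)$-dimensional agents, whose extra row is small and returns with the opposite sign after one turn. This row lives in a space of dimension $K-r$. It can reverse without passing through zero exactly when $K-r\ge2$. At the last step $r=d-1$, which gives $K\ge d+1$.

**Corollary 1.** On a graph from Theorem 1(2), suppose that each map $\theta_i\mapsto A_i(\theta_i)\in\mathcal M_d$ is continuous and attains every value at some global minimizer of $\mathcal L_i$. Then $J$ has a local minimizer that is not global, for every common positive value of the edge weights.

*Proof.* Choose $\theta^\star$ that minimizes every local loss and has $A(\theta^\star)=A^\star$. Near $\theta^\star$, neither term of $J$ can decrease. A consistent configuration is attained with the same local losses, so $\theta^\star$ is not global. ∎

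### 4.2 A guarantee for every pilot budget

Let $\rho$ be the largest effective resistance between two nodes of $\mathcal G$, with conductances $\lambda_e$.

**Theorem 2.** Let the graph, the dimensions $d_i$ and the budget $K$ be arbitrary. If a configuration and its Procrustes maps satisfy $\max_k\mathcal{TV}(z^k)\le1/(196\rho)$, then

$$\sum_{i,k}\|h_i^k\|^2\ \ge\ \frac{R(A)}{196N\rho}. \tag{2}$$

Consequently, if $R(A^0)\le1/(196\rho)$ and $0<\eta\le1/(2D)$, iteration (1) converges to a consistent configuration, and

$$R(A^t)\le\Big(1-\frac{\eta}{300N\rho}\Big)^tR(A^0).$$

The proof is in App. B. No assumption is made on ranks or on the spectral gap of the learned sheaf.

By (2), every inconsistent stationary point has a pilot with $\rho\,\mathcal{TV}(z^k)>1/196$. This level is optimal up to a constant. On an unweighted cycle with $N\ge5$ and $d=2$, let agent $i$ place four pilots at the angles $\pm2\pi i/N$ and $\pi/2\pm2\pi i/N$. Every cross-covariance is $2\cos(2\pi/N)I$, the configuration is stationary, and $0<\rho\,\mathcal{TV}(z^k)\le\pi^2$.

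### 4.3 Confidence-gated alignment

DiSheaf-FRL keeps the Procrustes step and replaces $(Lz^k)_i$ in (1) by

$$\sum_{j\sim i}\lambda_{ij}\,\operatorname{sigm}\!\Big(\frac{c_j^k-c_i^k}{\tau}\Big)\big(z_i^k-V_{ij}z_j^k\big).$$

Here $\operatorname{sigm}$ is the logistic function, $V_{ij}$ transports from $j$ to $i$, and $c_i^k$ is the largest logit of agent $i$ on pilot $k$, standardized over the pilots.

**Theorem 3.** Let $d\ge2$, $K=d+1$ and $0<\tau\le1$. On the unweighted ring of twelve $d$-dimensional agents, there are fixed affine heads and a regular consistent configuration at which the gated iteration is linearly unstable. For every sufficiently small $\eta>0$, there is $\varepsilon_0>0$ such that some initializations arbitrarily close to this configuration reach $R\ge\varepsilon_0$.

The proof is in App. C. The temperature used by D'Acunto et al. is $\tau=0.1$.

**Discussion.** *Identifiability)* A map between $d$-dimensional spaces is determined by the pilots only if $K\ge d$. Hence $K=d$ is the only budget compatible with both identifiable maps and the absence of traps on all graphs.

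*Shared latent space)* If the maps are frozen at the identity, the pilots decouple. For $d\ge3$, Theorem 1 of McRae and Boumal (2024), with $r=1$, then shows that every local minimizer is a consensus. This holds for every $K$, including on the graphs of Theorem 1(2).

*Centering)* Requiring the pilots to have zero mean does not remove traps. For concatenated pilot sets, $R([A',-A''])\ge R(A')+R(A'')$, with equality when $A'=A''$. Thus $[A^\star,-A^\star]$ is an exactly centered spurious local minimizer. This covers every even budget of at least $2d+2$.

## 5 Limitations

The threshold is a worst-case statement over graphs. We do not bound the size of the graphs or of the basins in Theorem 1(2), and we make no claim about random initialization or about four-agent benchmarks. Except for Corollary 1, the results concern free pilot embeddings. Theorem 1(1) excludes spurious local minimizers of $R$, but it does not exclude saddle points or traps caused by a neural parametrization. None of the results concerns generalization beyond the pilots.

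## 6 Conclusions and Future Work

For free unit-norm pilots, local optimality implies global consistency on every graph exactly when there are no more pilots than latent dimensions. Beyond this threshold, local minimizers can hold arbitrary disagreements. Consistency still emerges from a sufficiently well-aligned start under symmetric updates, but it can be lost under the confidence gate. It remains to find the smallest networks that contain traps, and to decide whether natural families of graphs avoid them.

## A Proof of the Pilot Threshold

We write $[A;b]$ for the matrix $A$ with the rows $b$ appended.

### A.1 At most $d$ pilots

Let $\tilde A_i=[\sqrt{1-t}\,A_i;\sqrt t\,\mathbf 1^\top]\in\mathcal M_{d_i+1}$. The maps $V_e\oplus1$ give $P(\tilde A_i,\tilde A_j)\le(1-t)P(A_i,A_j)$.

Since $\operatorname{rank}\tilde A_i\le K\le d_i$, some $A_i'\in\mathcal M_{d_i}$ has the same Gram matrix as $\tilde A_i$. Hence $R(A')\le(1-t)R(A)$. After an orthogonal transformation of $A_i'$,

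$$\|A_i'-A_i\|_F^2=P(\tilde A_i,A_i)\le K\big((1-\sqrt{1-t})^2+t\big)\le2Kt.$$

This proves part 1. ∎

### A.2 Auxiliary lemmas

**Lemma 1 (Genericity).** Let $n\ge2$, and let $B\in\mathbb R^{n\times K}$ have rank $n$. Then $\det(XB^\top)\ne0$ on an open dense subset of $\mathcal M_n$.

*Proof.* By Cauchy–Binet, the determinant is affine in each column of $X$. An affine function that vanishes on a sphere is zero. So if the determinant vanished on $\mathcal M_n$, it would vanish everywhere, including at $X=B$, which is false. It is therefore a nonzero analytic function on the connected manifold $\mathcal M_n$. ∎

The next lemma is a standard fact about penalty methods (cf. Fiacco and McCormick, 1968).

**Lemma 2 (Penalization).** Let $F$ and $Q\ge0$ be smooth near a point $x_0$ of a manifold. Suppose that $Q$ vanishes on a submanifold $Z\ni x_0$, that $\ker\nabla^2Q(x_0)=T_{x_0}Z$, and that $F|_Z$ has zero gradient and positive definite Hessian at $x_0$. For small $\varepsilon>0$, the function $F+Q/\varepsilon$ has a critical point with positive definite Hessian, of the form

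$$x_\varepsilon=x_0+\varepsilon\xi+O(\varepsilon^2),\qquad\nabla^2Q(x_0)\,\xi=-\nabla F(x_0).$$

*Proof.* Take coordinates $(u,v)$ with $Z=\{v=0\}$, and put $v=\varepsilon\nu$. Since $Q$ vanishes to second order on $Z$, the critical point equations extend smoothly to $\varepsilon=0$. There they read

$$F_u(u,0)=0,\qquad F_v(u,0)+Q_{vv}(u,0)\,\nu=0.$$

At the solution over $x_0$, their Jacobian in $(u,\nu)$ is block triangular and invertible. The implicit function theorem gives $x_\varepsilon$. The Hessian at $x_\varepsilon$ has diagonal blocks $F_{uu}+O(\varepsilon)$ and $Q_{vv}/\varepsilon+O(1)$, and bounded off-diagonal blocks. It is positive definite for small $\varepsilon$. ∎

**Lemma 3 (Anchors).** Let $K>r\ge1$, and let $U\subset\mathcal M_{r+1}$ be nonempty and open. There are a nonempty open set $U'\subset U$ of matrices of rank $r+1$, and nonempty open sets $W_a\subset\mathcal M_r$ indexed by $a\in\{\pm1\}^K$, with the following property. For all $X\in U'$ and $A_a\in W_a$, each $XA_a^\top$ has rank $r$, and there are weights $w_a>0$ that make $X$ a nondegenerate minimizer of $Y\mapsto\sum_aw_aP(Y,A_a)$.

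*Proof.* **(i) One-dimensional anchors.** By Lemma 1, choose $X_0\in U$ of rank $r+1$ with $X_0a\ne0$ for all $a$. Put $\phi_a(Y)=\|Ya\|$ and $w_a=\phi_a(X_0)$. Since $\sum_a\phi_a^2=2^KK$ on $\mathcal M_{r+1}$,

$$-2\sum_aw_a\phi_a(Y)=\sum_a\big(\phi_a(Y)-w_a\big)^2+\text{const}. \tag{3}$$

Let a tangent vector $\dot Y$ at $X_0$ be annihilated by every $d\phi_a$. Then $S=\dot Y^\top X_0+X_0^\top\dot Y$ has zero diagonal and satisfies $a^\top Sa=0$ for all $a$, so $S=0$. As $X_0$ has full row rank, $\dot Y=\Omega X_0$ with $\Omega$ skew-symmetric. Thus the $d\phi_a$ span the cotangent space of the quotient. By (3), $X_0$ is a nondegenerate minimizer of $-\sum_aw_a\phi_a$.

**(ii) Anchors of rank $r$.** For $r=1$, take $A_a=a^\top$. Otherwise choose $B_a\in\mathbb R^{(r-1)\times K}$ such that $X_0[a^\top;B_a]^\top$ has rank $r$. Let $A_a^t$ be $[a^\top;tB_a]$ with normalized columns.

The Gram matrix of $Y(A_a^t)^\top$ has the form $\Gamma=E_tCE_t$. Here $E_t=\operatorname{diag}(1,t,\dots,t)$, and $C=C(Y,t)$ is smooth and positive definite near $(X_0,0)$. The largest eigenvalue of $\Gamma$ is simple, hence smooth, and equals $\phi_a(Y)^2$ at $t=0$.

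The matrix $t^2\Gamma^{-1}$ extends smoothly to $t=0$, where it has rank $r-1$. Its $r-1$ largest eigenvalues are thus positive and separated from the last one, so the sum $\psi(Y,t)$ of their inverse square roots is smooth. For small $t>0$,

$$\|Y(A_a^t)^\top\|_*=\sqrt{\lambda_{\max}(\Gamma)}+t\,\psi(Y,t).$$

This tends to $\phi_a$ in $C^2$ near $X_0$ as $t\downarrow0$.

**(iii) Perturbation.** Because the differentials span, the linear equation $\sum_aw_a\,d\phi_a=0$ keeps a nearby positive solution under small $C^2$ changes of the $\phi_a$ and small moves of the point. The Hessian remains positive definite. Fix a small $t>0$, and take $U'$ and $W_a$ to be small neighborhoods of $X_0$ and of the anchors. ∎

### A.3 Induction on the dimension

Fix $K\ge3$. Let $\mathsf S(r)$ be the following statement.

> For any finitely many nonempty open subsets of $\mathcal M_r$, some connected weighted graph of $r$-dimensional agents has a nondegenerate minimizer with $\ker L=\{0\}$ and with an agent in each of the subsets.

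**Proposition 1.** $\mathsf S(r)$ holds for $1\le r\le K-1$.

*Proof.* For $r=1$, take one agent for each sign vector $a\in\{\pm1\}^K$, holding $a^\top$. Join vectors that differ in one entry, and join each $a$ to $-a$. The cross-covariances are $K-2>0$ and $-K$, so the maps are $+1$ and $-1$, respectively. A global section must be constant and odd, so $\ker L=\{0\}$. The configuration space is discrete, so the minimizer is nondegenerate.

Now assume $\mathsf S(r)$, with $K-r\ge2$, and let nonempty open sets $U_1,\dots,U_m\subset\mathcal M_{r+1}$ be given.

**Step 1: A core and its probes.** Apply Lemma 3 to each $U_\mu$, and apply $\mathsf S(r)$ to all the resulting sets $W_a$. We call the network obtained the *core*, and write $A_v$ for its pilot matrices. Let

$$\mathcal K_v=\{b\in\mathbb R^{1\times K}:A_vb^\top=0\},\qquad\dim\mathcal K_v=K-r.$$

Suppose $X\in\mathcal M_{r+1}$ has rank $r+1$ and $XA_v^\top$ has rank $r$. Let $n$ be a unit vector orthogonal to the range of $XA_v^\top$. Then $n^\top X$ is a nonzero element of $\mathcal K_v$, defined up to sign. We call it the *normal row* of $X$ at $v$.

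Choose finitely many *probes* $X_\mu$ in the sets $U'$ given by Lemma 3, at least one in each, such that:

$(\ast)$ for every $v$, each $X_\mu A_v^\top$ has rank $r$, and the normal rows at $v$ span $\mathcal K_v$.

Lemma 1 permits this choice. The rank conditions are generic. If the normal rows chosen so far are orthogonal to some nonzero $y_v\in\mathcal K_v$, a generic further probe has $\det(X[A_v;y_v]^\top)\ne0$. Its normal row is then not orthogonal to $y_v$.

Add one $(r+1)$-dimensional agent for each probe. Join it to its anchors with the weights of Lemma 3, and add a small weight between it and every core agent. With the core frozen, each probe still has a nondegenerate minimizer near $X_\mu$.

Now multiply all the new weights by a small factor. Apply Lemma 2, with $Q$ the core penalty minus its value at the minimizer. This gives a nondegenerate minimizer of the combined network, arbitrarily close to the chosen configuration. We keep the names $A_v$ and $X_\mu$ for it. Property $(\ast)$, membership in the open sets, and the triviality of the core's space of global sections are open conditions, so they persist.

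**Step 2: Splitting the probe edges.** Fix a core agent $v$, and let $f_\mu=\lambda_{v\mu}n_\mu^\top X_\mu$ be its weighted normal rows. Choose the signs of the $n_\mu$ to maximize the norm of $f=\sum_\mu f_\mu$. Since $\|f-2f_\mu\|\le\|f\|$, we have $\langle f,f_\mu\rangle\ge\|f_\mu\|^2>0$.

For numbers $\theta_\mu$ near $1/2$, put $g_v=\sum_\mu\theta_\mu f_\mu$ and $g_v'=f-g_v$. By $(\ast)$, $g_v$ ranges over a neighborhood of $f/2$ in $\mathcal K_v$. We choose these vectors, for all $v$, so that

$$\langle g_v,f_\mu\rangle>0\quad\text{and}\quad\langle g_v',f_\mu\rangle>0\quad\text{for all }\mu, \tag{4}$$

$$g_v\text{ and }g_v'\text{ are linearly independent}, \tag{5}$$

$$\det\big([A_u;g_u][A_v;g_v]^\top\big)\ne0\quad\text{on every core edge }(u,v). \tag{6}$$

Condition (4) holds near $f/2$. Condition (5) is generic because $\dim\mathcal K_v\ge2$.

The determinant in (6) is bilinear on $\mathcal K_u\times\mathcal K_v$, so (6) is generic if this form is nonzero. For $0\ne b\in\mathcal K_u$,

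$$\det\big([A_u;b][A_v;b]^\top\big)=\det(A_uA_v^\top)\,\|b\|^2\ne0.$$

Projecting the second copy of $b$ onto $\mathcal K_v$ is a row operation and preserves this value. Hence the form is nonzero.

**Step 3: Replacing each core agent by a cycle.** Replace $v$ by a cycle of $2\ell$ agents $(v,0),\dots,(v,2\ell-1)$ of dimension $r+1$, with edge weights $1/\varepsilon$. Attach the core edges of $v$ at $(v,0)$. Split each probe edge, giving the fraction $\theta_\mu$ of its weight to $(v,0)$ and the rest to $(v,\ell)$. All agents now have dimension $r+1$.

Let $x_0$ be the configuration in which every $(v,t)$ holds $[A_v;0]$ and the probes hold $X_\mu$. Every cross-covariance at $x_0$ has rank exactly $r$, so $R$ is not smooth there. We pass to a smooth branch.

For $\sigma=\pm1$, let $P^\sigma(Y,Y')$ be the minimum of $\|Y-VY'\|_F^2$ over orthogonal $V$ with $\det V=\sigma$. If $s_1\ge\dots\ge s_{r+1}$ are the singular values of $YY'^\top$ and $s_r>s_{r+1}$, then (Umeyama, 1991) the minimizer is unique and

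$$P^\sigma(Y,Y')=2K-2(s_1+\dots+s_r)-\frac{2\sigma\det(YY'^\top)}{s_1\cdots s_r}. \tag{7}$$

Thus $P^\sigma$ is smooth near $x_0$, and it equals $P$ wherever $\sigma\det(YY'^\top)>0$.

We assign signs to the edges as follows.

- On each cycle, $\sigma=+1$, except on the edge from $2\ell-1$ to $0$, where $\sigma=-1$. The optimal maps at $x_0$ are $I$ and $\operatorname{diag}(1,\dots,1,-1)$, respectively.
- On a core edge, $\sigma$ is the sign of (6). The optimal map at $x_0$ is the old map extended by $\pm1$.
- On a probe edge, $\sigma=\det O$, where $O=[V_0,n_\mu]^\top$ and $V_0$ is the old map from $v$ to the probe. The optimal map from the probe to the cycle at $x_0$ is $O$.

The signed penalty is $F+Q/\varepsilon$, where $Q$ collects the cycle edges. We view it on the quotient by $\mathrm{SO}(r+1)$ at each agent. This group acts freely on matrices of rank at least $r$, so the quotient is a manifold near $x_0$.

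**Step 4: A minimizer of the signed penalty.** At $[A_v;0]$, the tangent vectors orthogonal to the gauge orbit are $[\alpha;b]$. Here $\alpha$ is tangent to $\mathcal M_r$ with $\alpha A_v^\top$ symmetric, and $b\in\mathcal K_v$. Such vectors are orthogonal to the variations of the map, so the second-order term of $Q$ on the cycle of $v$ is

$$\sum_{t=0}^{2\ell-1}\Big(\|\alpha_t-\alpha_{t+1}\|_F^2+\|b_t-b_{t+1}\|^2\Big),\qquad\alpha_{2\ell}=\alpha_0,\quad b_{2\ell}=-b_0.$$

It vanishes exactly when $\alpha_t$ is constant and $b_t=0$.

Let $Z$ be the submanifold on which all agents of each cycle hold a common matrix $[A_v';0]$, with the probes unconstrained. Then $Q=0$ on $Z$ and $\ker\nabla^2Q(x_0)=T_{x_0}Z$. By (7), $F|_Z$ is the penalty of the network of Step 1. Lemma 2 therefore gives a critical point $x_\varepsilon$ with positive definite Hessian. At this point the probes hold $X_\mu+O(\varepsilon)$, and agent $(v,t)$ holds

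$$Y_{v,t}=\big[A_v+O(\varepsilon);\ \varepsilon b_t+O(\varepsilon^2)\big].$$

We compute $b_t$ from $\nabla^2Q\,\xi=-\nabla F$. Core edges contribute nothing to the gradient in the last row, because both last rows vanish at $x_0$. A probe edge contributes $-2$ times its weight times the last row $n_\mu^\top X_\mu$ of $OX_\mu$. With the convention $b_{t+2\ell}=-b_t$, this gives, for $0\le t<2\ell$,

$$2b_t-b_{t-1}-b_{t+1}=\begin{cases}g_v,&t=0,\\ g_v',&t=\ell,\\ 0,&\text{otherwise.}\end{cases}$$

The unique solution interpolates linearly between

$$b_0=\tfrac\ell2\,g_v,\qquad b_\ell=\tfrac\ell2\,g_v',\qquad b_{2\ell}=-\tfrac\ell2\,g_v.$$

By (5), the polygonal path from $g_v$ through $g_v'$ to $-g_v$ avoids zero. Fix $\ell\ge2$ so large that $\langle b_t,b_{t+1}\rangle>0$ for all $t$ and $v$.

**Step 5: The chosen branch is the true penalty.** We check that $\sigma\det(YY'^\top)>0$ on every edge at $x_\varepsilon$. On cycle edges, including the twisted one, this quantity is

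$$\varepsilon^2\det(A_vA_v^\top)\,\langle b_t,b_{t+1}\rangle+O(\varepsilon^3).$$

On core edges it is $(\varepsilon\ell/2)^2$ times the absolute value of (6), plus $O(\varepsilon^3)$. On probe edges, where $t\in\{0,\ell\}$, it is

$$\det\big(Y_{v,t}(OX_\mu)^\top\big)+O(\varepsilon^2)=\varepsilon\det(A_vX_\mu^\top V_0)\,\langle b_t,n_\mu^\top X_\mu\rangle+O(\varepsilon^2).$$

The matrix $A_vX_\mu^\top V_0$ is positive definite, and the inner product is positive by (4).

All three quantities are positive for small $\varepsilon$. Hence $x_\varepsilon$ is regular, $R=F+Q/\varepsilon$ near $x_\varepsilon$, and $x_\varepsilon$ is a nondegenerate minimizer of $R$. Each $U_\mu$ still contains a probe.

It remains to exclude global sections. As $\varepsilon\to0$, the maps converge to those listed in Step 3. For the limiting maps, the twisted edge forces the last coordinate of a global section to vanish on each cycle. The first $r$ coordinates then form a global section of the core, so they vanish too. The values at the probes vanish because their maps are orthogonal. Injectivity of $\Delta$ is an open condition on the maps, so $\ker L=\{0\}$ at $x_\varepsilon$. This proves $\mathsf S(r+1)$. ∎

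### A.4 Unit weights and attraction

Apply $\mathsf S(d)$ to the open $\delta$-balls around the $X_\mu$. The conclusion is stable under small changes of the weights. We may therefore take the weights rational and then, after scaling, integer.

For a large integer $n$, replace each agent $i$ by a clique $\{(i,s):s\in\mathbb Z_n\}$, all of whose members hold $A_i$. For each edge $e=(i,j)$, join $(i,s)$ to $(j,s+t)$ for $0\le t<\lambda_e$. Give every edge unit weight. The new configuration is regular and critical, and its space of global sections is still trivial.

The second variation is invariant under the shift $s\mapsto s+1$. It therefore splits into perturbations that are constant on each clique and perturbations with mean zero on each clique. On the first kind it is $n$ times the old second variation. On a perturbation $u$ of the second kind that is orthogonal to the gauge orbit, the cliques contribute $n\|u\|^2$. The other edges contribute at least $-C\|u\|^2$, with $C$ independent of $n$. For large $n$ we obtain a nondegenerate minimizer $A^\star$ satisfying (a) and (b).

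Near $A^\star$, $h$ is half the Riemannian gradient of $R$. So (1) induces a smooth map on the quotient, with Jacobian $I-\frac\eta2\nabla^2R(A^\star)$ at $A^\star$. The penalty with maps frozen at their values at $A^\star$ touches $R$ from above there. Its Riemannian Hessian is at most $2\|L\|\le4D$, since the multipliers $\langle z_i^k,(Lz^k)_i\rangle$ are nonnegative. For $\eta\le1/(2D)$, the eigenvalues of the Jacobian thus lie in $[0,1)$. This proves (c) and completes the proof of Theorem 1. ∎

## B Proof of the Local Guarantee

All inner products are Frobenius products, summed over nodes, or over edges with weights $\lambda_e$. For a matrix-valued cochain $S$, put $\bar S_e=(S_i+V_eS_j)/2$. For an ordinary matrix-valued function $y$ on the nodes, put $\partial y_e=y_i-y_j$ and $\bar y_e=(y_i+y_j)/2$.

The variational definition of effective resistance gives $\|y_i-y_j\|^2\le\rho\|\partial y\|^2$. Two bounds follow:

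$$\|y_i\|\le\sqrt\rho\,\|\partial y\|\quad\text{if }\textstyle\sum_jy_j=0,\qquad\quad\|s_i\|\le\dfrac{\|s\|}{\sqrt N}+\sqrt\rho\,\|\Delta s\|. \tag{8}$$

The second holds for every vector cochain $s$, by applying the resistance bound to $i\mapsto\|s_i\|$.

**Lemma 4.** Let $L$ be built from Procrustes maps of $A$. Put $g=LA$ and $\gamma^2=\rho\sum_k\big(\sum_i\|g_i^k\|\big)^2$. Then $\sqrt{R}\le7\gamma$.

*Proof.* Let the columns of $\Phi$ be an orthogonal eigenbasis for the eigenvalues of $L$ that are at most $1/(16N\rho)$. Scale them so that $\Phi^\top\Phi=NI$, and write $L\Phi=\Phi\Lambda$. If there are no such eigenvalues, all terms involving $\Phi$ below are zero. By (8), each block satisfies $\|\Phi_i\|_{\rm op}\le5/4$. Define

$$B=\Phi^\top A/N,\qquad H=A-\Phi B,\qquad y_i=\Phi_i^\top A_i-B.$$

Then $\sum_iy_i=0$ and $R=\langle\Phi B,g\rangle+\langle H,g\rangle$. We write $\Phi y$ for the cochain $(\Phi_iy_i)_i$.

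**(i) High frequencies.** Each column of $H$ satisfies $\|H^k\|^2\le16N\rho\|\Delta H^k\|^2$. So (8) gives $\|H_i^k\|\le5\sqrt\rho\,\|\Delta H^k\|$. Hence $\|\Delta H\|^2=\langle H,g\rangle\le5\gamma\|\Delta H\|$, and

$$\langle H,g\rangle\le25\gamma^2. \tag{9}$$

**(ii) Three estimates.** We claim that

$$|\langle\Phi y,g\rangle|\le\tfrac54\gamma\|\partial y\|,\qquad\langle y,\Lambda y\rangle\le\tfrac1{16}\|\partial y\|^2,\qquad\|(\Delta\Phi)\bar y\|\le\tfrac14\|\partial y\|. \tag{10}$$

The first two follow from (8), applied to each column of $y$. For the third, put $T=\sum_e\lambda_e\,\partial y_e\,\partial y_e^\top$. Applying (8) to $x^\top y$ for every vector $x$ gives $\bar y_e\bar y_e^\top\preceq\rho T$. Therefore

$$\|(\Delta\Phi)\bar y\|^2\le\rho\operatorname{tr}(T\,\Phi^\top L\Phi)=N\rho\operatorname{tr}(T\Lambda)\le\tfrac1{16}\|\partial y\|^2.$$

**(iii) An identity.** On each edge we have the product rules

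$$\partial y=(\Delta\Phi)^\top\bar A+\bar\Phi^\top\Delta A,$$

$$\Delta(\Phi y)=(\Delta\Phi)\bar y+\bar\Phi\,\partial y,\qquad\Delta(Ay^\top)=(\Delta A)\bar y^\top+\bar A\,\partial y^\top.$$

Pair the first rule with $\partial y$ and substitute the other two. Since $\langle Ay^\top,L\Phi\rangle=\langle y,\Lambda(y+B)\rangle=\langle y,\Lambda y\rangle$, we obtain

$$\|\partial y\|^2=\langle\Phi y,g\rangle-2\langle(\Delta\Phi)\bar y,\Delta A\rangle+\langle y,\Lambda y\rangle. \tag{11}$$

Using (10) and $\|\Delta A\|^2=R$ gives

$$\|\partial y\|\le\tfrac43\gamma+\tfrac8{15}\sqrt R. \tag{12}$$

**(iv) Optimality of the maps.** On an edge, write $a=A_i$, $b=V_eA_j$, $\varphi=\Phi_i$ and $\psi=V_e\Phi_j$. Since $V_e$ is optimal, the trace of $ab^\top$ equals its nuclear norm. So $ab^\top$ is symmetric positive semidefinite. Expanding both sides gives

$$\|\varphi^\top a-\psi^\top b\|^2-\langle a-b,\ \varphi\varphi^\top a-\psi\psi^\top b\rangle=\operatorname{tr}\big((\varphi-\psi)^\top ab^\top(\varphi-\psi)\big)\ge0.$$

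Summing over edges yields $\langle\Phi B,g\rangle+\langle\Phi y,g\rangle\le\|\partial y\|^2$. Combining this with (9), (10) and (11),

$$R\le\tfrac12\|\partial y\|\sqrt R+\tfrac1{16}\|\partial y\|^2+25\gamma^2.$$

If $7\gamma<\sqrt R$, then (12) gives $\|\partial y\|\le\frac34\sqrt R$. The right-hand side is then at most $\big(\frac38+\frac9{256}+\frac{25}{49}\big)R<R$, a contradiction. ∎

*Proof of Theorem 2.* Write $g_i^k=h_i^k+\omega_i^kz_i^k$. Because the embeddings have unit norm,

$$\omega_i^k=\tfrac12\sum_{e\ni i}\lambda_e\|(\Delta z^k)_e\|^2\ge0,\qquad\sum_i\omega_i^k=\mathcal{TV}(z^k).$$

Under the hypothesis of the theorem,

$$\gamma\le\sqrt{N\rho}\,\|h\|+\Big(\rho\sum_k\mathcal{TV}(z^k)^2\Big)^{1/2}\le\sqrt{N\rho}\,\|h\|+\tfrac1{14}\sqrt R.$$

Lemma 4 now gives $\sqrt R\le14\sqrt{N\rho}\,\|h\|$, which is (2).

Next, let $u$ be the displacement in one step of (1). We have $\|h_i^k\|\le D$, so $\eta\|h_i^k\|\le1/2$. It follows that

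$$\|u_i^k\|\le\eta\|h_i^k\|,\qquad\langle z_i^k,u_i^k\rangle\le0,\qquad\langle h_i^k,u_i^k\rangle\le-\tfrac2{\sqrt5}\eta\|h_i^k\|^2.$$

With the maps frozen, the penalty changes by

$$2\langle g,u\rangle+\langle u,Lu\rangle\le\Big(-\tfrac4{\sqrt5}+2D\eta\Big)\eta\|h\|^2\le-\tfrac34\eta\|h\|^2.$$

Refitting the maps can only lower it. So $R$ stays at most $1/(196\rho)$, inequality (2) holds at every round, and the stated rate follows. Finally, $\|u\|^2\le\frac43\eta R(A^t)$, so the step lengths are summable and the iterates converge. By continuity, the limit has $R=0$. ∎

## C Proof of the Instability under Gating

**The configuration.** Index the agents by $j\in\mathbb Z_{12}$. Every agent places the pilots $k=0,1,2$ at the angles $2\pi k/3$ in the first coordinate plane, and the other pilots at the basis vectors $e_3,\dots,e_d$. This configuration is regular and consistent.

Let $s=\sqrt{K/2}$. Prescribe the confidences

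$$c_j^k=\frac{2s}{\sqrt3}\cos\Big(\frac{\pi j}3+\frac\pi6-\frac{2\pi k}3\Big),\qquad k=0,1,2,$$

and zero on the other pilots. The three values are $s,0,-s$ in some order, so the confidences have mean zero and variance one. They are realized by the affine head with logits $z\mapsto\beta\langle z^k,z\rangle+c_j^k$, one for each pilot $z^k$, when $\beta$ is large. Near the configuration these confidences are smooth. Their derivatives do not enter the linearization, because all residuals vanish.

Put $\varphi_j=\pi j/3+5\pi/6$. Then

$$c_{j+1}^k-c_j^k=\frac{2s}{\sqrt3}\cos\Big(\varphi_j-\frac{2\pi k}3\Big)\in\{0,\pm s\}.$$

The weight that agent $j$ gives to agent $j+1$ on pilot $k\le2$ is therefore

$$W_j(k)=\frac12+a\cos\Big(\varphi_j-\frac{2\pi k}3\Big),\qquad a=\frac1{\sqrt3}\tanh\frac s{2\tau}>0.31,$$

where the bound uses $s\ge\sqrt{3/2}$ and $\tau\le1$. The reverse weight is $1-W_j(k)$.

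**The linearization.** Perturb the first three pilots within their plane by angles $\delta_j\in\mathbb R^3$. Near the configuration, the iteration preserves this family. To first order, the Procrustes map rotates by the mean angular difference. The residual on edge $(j,j+1)$ is thus $x_j=\Pi(\delta_{j+1}-\delta_j)$, where $\Pi$ subtracts the mean of the three entries.

View $W_j$ as a diagonal matrix. One linearized step adds $\eta\big(W_jx_j-(I-W_{j-1})x_{j-1}\big)$ to $\delta_j$. Hence it adds $\eta\dot x_j$ to $x_j$, where

$$\dot x_j=-x_j+\Pi W_{j+1}x_{j+1}+\Pi(I-W_{j-1})x_{j-1}.$$

Write $x_j(k)=\operatorname{Re}\big(\xi_je^{-2\pi\mathrm ik/3}\big)$ with $\xi_j\in\mathbb C$. The product formula for cosines shows that $\Pi W_j$ acts as

$$\xi\mapsto\tfrac12\xi+\tfrac a2e^{-\mathrm i\varphi_j}\bar\xi.$$

Consider $\xi_j=\zeta e^{-\mathrm i\varphi_j/2}$. This sequence has period twelve and sums to zero, so it arises from some $\delta$. Substitution gives

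$$\dot\zeta=\Big(\frac{\sqrt3}2-1\Big)\zeta-\frac{\mathrm ia}2\,\bar\zeta.$$

For $\zeta=e^{-\mathrm i\pi/4}$, this reads $\dot\zeta=\nu\zeta$ with

$$\nu=\frac{a+\sqrt3-2}2>0.02.$$

The Jacobian of the iteration therefore has the eigenvalue $1+\eta\nu>1$.

**Nonlinear instability.** For small $\eta$, the iteration is a local diffeomorphism at the configuration. The strong unstable manifold theorem (Shub, 1987) gives a nearby point $A$, different from the configuration, whose backward orbit converges to it. By local injectivity, $A$ is not a fixed point. Every consistent configuration is a fixed point, so $\varepsilon_0:=R(A)>0$. The points of the backward orbit are the required initializations. ∎
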